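\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{The universality of solution sets for planar fuzzy fractional boundary value problems constrained by variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. In this paper, we study how far the existence and stability theorems of Wu et al.\ can be improved for fuzzy Caputo inclusions of order $q\in(1,2]$ coupled with variational inequalities and integral boundary conditions. They proved upper semicontinuity of the solution map when an explicit constant $\lambda$ is less than $1$. We show that the map is continuous, with absolute retracts as values, for all $\lambda<2$. Our main result concerns the other side of this threshold. For $1<q<2$ and any $\varepsilon>0$, every nonempty compact metric space is homeomorphic to the solution set of a smooth planar system with $\lambda<2+\varepsilon$. Likewise, every closed-graph map between compact metric spaces that has a continuous selection is realized as a solution map. For $q=2$, in contrast, there is a compact metric space that is not a solution set in any dimension.

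\noindent\hrulefill

\section{Introduction}

Let $J=[0,T]$, $q\in(1,2]$, $\alpha\in[0,1]$, and let $P$ be a metric space of parameters. For a closed convex set $K\subset\R^m$ and a map $M:\R^m\to\R^m$, write $\mathrm{SOL}(K,M)$ for the set of $u\in K$ that solve the variational inequality (VI)
$$\langle M(u),u'-u\rangle\ge0,\quad\forall\,u'\in K.$$
We are concerned with the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
{}^C_0D_t^q\,y(t)\in\left[F_{(t,y(t))}\right]_\alpha+g(t,y(t))u(t),\quad a.e.\ t\in J,\\[2pt]
u(t)\in\mathrm{SOL}\left(K(p),Q(t,y(t))+S(\cdot,p)\right),\quad a.e.\ t\in J,\\[2pt]
y(0)=\int_0^Tc_1(\tau,y(\tau))d\tau,\quad y(T)=\int_0^Tc_2(\tau,y(\tau))d\tau,
\end{array}\right.
\end{equation}
where $y(t)\in\R^n$, $p\in P$ and $F$ is a fuzzy mapping. This is the parametric fuzzy fractional differential variational inequality with integral boundary conditions (PBFFDVI) of \cite{W}.

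The theory of differential variational inequalities was set out by Pang and Stewart \cite{PS} in 2008, and a fuzzy fractional version was introduced in \cite{WWH} in 2021. In 2025, Wu, Zhang, Chen, Xiao, Wang and Yang \cite{W} proposed (\ref{sys}). With the constants defined in Section 3, put
\begin{equation}\label{lam}
\rho=\frac{2L_FT^q}{\Gamma(q+1)},\qquad
\lambda=\frac{2\left(L_F+L_g\eta_K+\eta_gL_Q/m_S\right)T^q}{\Gamma(q+1)}+(L_{c_1}+L_{c_2})T.
\end{equation}
They showed that the solution set is nonempty when $\rho<1$ and that it is upper semicontinuous (u.s.c.) in $p$ when $\lambda<1$. They left lower semicontinuity (l.s.c.) open.

For many other problems much more is known about the solution set. In 1942, Aronszajn \cite{Ar} proved that the solution set of a Cauchy problem is an $R_\delta$-set, and hence acyclic. In 1985, Lim \cite{Lim} proved that fixed point sets of set-valued contractions vary continuously. Ricceri \cite{Ri} in 1987, and Bressan, Cellina and Fryszkowski \cite{BCF} in 1991, showed that such sets are absolute retracts when the values are convex or decomposable. See \cite{Go} for a survey. In the opposite direction, Robbins \cite{Ro} observed that every nonempty closed subset of a Euclidean ball is a fixed point set. This yields the finite-dimensional compacta as solution sets of (\ref{sys}), provided that $n$ grows with their dimension. We know of no earlier result that realizes all compacta by differential inclusions in a fixed finite dimension.

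Our aim is to find where the positive theory for (\ref{sys}) ends and what lies beyond it. Under the hypotheses of the stability theorem of \cite{W}, without its smallness condition, we prove the following.
\begin{enumerate}[(i)]
\item The solution map is always u.s.c.\ with nonempty compact values. If $\lambda<2$, it is also l.s.c.\ and its values are absolute retracts (Theorem \ref{stab}). Lower semicontinuity can fail at $\lambda=2$.
\item Let $1<q<2$, $n\ge2$, $T=1$ and $\varepsilon>0$. Up to homeomorphism, every nonempty compact metric space is the solution set of a smooth system with $\rho<\varepsilon$ and $\lambda<2+\varepsilon$. One can also prescribe any u.s.c.\ dependence on $p$ and any u.s.c.\ membership function, provided that $P$ is compact and there is a continuous selection of membership one (Theorem \ref{main}).
\item For $q=2$, a solution set either has dimension at most $12n+1$ or contains a product of two nondegenerate continua (Theorem \ref{two}). Hence (ii) fails for $q=2$, for all $n$ and $\lambda$.
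\end{enumerate}
Statement (i) answers the question in \cite{W}. Its proof combines the theorems of Lim and Ricceri with an $L^1$ estimate. The main results are (ii) and (iii). In particular, for $q<2$ and $n\ge2$ the hypotheses of the existence theorem of \cite{W} exclude no nonempty compact metric space. We do not settle the case $n=1$ of (ii).

The proof of (ii) uses two known ideas. One is that nonlocal equations have very strong local approximation properties. This was found by Dipierro, Savin and Valdinoci \cite{DSV}, carried over to Caputo derivatives by Bucur \cite{Bu}, and derived by duality in \cite{GSU}. The other is the lifting to a paraboloid, which turns balls into half-spaces \cite{ES}.

Section 2 collects notation and known results. Section 3 proves (i), and Section 4 proves (ii) and (iii). Three examples follow in Section 5, and Section 6 contains a summary.

\section{Preliminaries}

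Norms on $\R^n$ are Euclidean. We write $\|\cdot\|_C$ for the norm of $C(J,\R^n)$, $\|\cdot\|_r$ for that of $L^r(J,\R^n)$, and $H$ for the Hausdorff distance. The space $E^n$ consists of the normal, fuzzy convex, u.s.c.\ fuzzy sets $\omega$ of $\R^n$ with compact support $[\omega]_0$. Their level sets $[\omega]_\alpha$ are nonempty, compact and convex.

A continuum is a nonempty compact connected metric space. It is nondegenerate if it has more than one point. It is hereditarily indecomposable if none of its subcontinua is the union of two smaller subcontinua. The covering dimension is denoted by $\dim$.

For $r>0$, let $I^rf(t)=\frac1{\Gamma(r)}\int_0^t(t-\tau)^{r-1}f(\tau)d\tau$, and set
$$Gf(t)=I^qf(t)-\frac tTI^qf(T),\qquad
By(t)=\Big(1-\frac tT\Big)\int_0^Tc_1(\tau,y(\tau))d\tau+\frac tT\int_0^Tc_2(\tau,y(\tau))d\tau.$$

\begin{definition}\cite{W}
A pair $(y,u)$, with $y$ continuous and $u$ integrable, is a mild solution of (\ref{sys}) if $u$ satisfies the second line of (\ref{sys}) and $y=Gf+By$ for some integrable $f$ with $f(t)\in[F_{(t,y(t))}]_\alpha+g(t,y(t))u(t)$ a.e. We denote the set of all such trajectories $y$ by $\Sigma_\alpha(p)\subset C(J,\R^n)$.
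\end{definition}

\begin{lemma}\label{contr}
Let $\Phi,\Phi'$ be set-valued self-maps of a complete metric space $X$ with nonempty closed bounded values, both contractive for $H$ with constant $k<1$.
\begin{enumerate}[(i)]
\item \cite{Lim} $H(\mathrm{Fix}\,\Phi,\mathrm{Fix}\,\Phi')\le(1-k)^{-1}\sup_xH(\Phi(x),\Phi'(x))$.
\item \cite{Ri} If $X$ is a Banach space and $\Phi$ has convex values, then $\mathrm{Fix}\,\Phi$ is an absolute retract.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{dim}
Let $X$ be a compact metric space. Suppose that for every $\varepsilon>0$ there is a continuous $\Psi:X\to\R^d$ such that each component of each fibre has diameter at most $\varepsilon$. Then $\dim X\le d$.
\end{lemma}

\noindent\textbf{Proof.} We combine three classical theorems (see \cite{En,Na}). By the monotone-light factorization, the components of the fibres form a compact metrizable quotient $X'$, and the induced map $X'\to\R^d$ has zero-dimensional fibres. Hurewicz's theorem gives $\dim X'\le d$. So $X$ has maps with arbitrarily small fibres onto compacta of dimension at most $d$, and Alexandroff's theorem gives $\dim X\le d$. \hfill$\Box$

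\begin{lemma}\cite{Bi}\label{bing}
There is an infinite-dimensional hereditarily indecomposable continuum. For $n\ge2$, there is one of dimension $n-1$ in $\R^n$.
\end{lemma}

\begin{lemma}\cite{Fo}\label{fort}
A u.s.c.\ map between metric spaces with nonempty compact values is l.s.c.\ outside a meagre set.
\end{lemma}

\section{Stability results for PBFFDVI}

Throughout the paper we use the following hypotheses. Lipschitz constants may be zero.
\begin{enumerate}
\item[(H$_1$)] $F:J\times\R^n\to E^n$ has uniformly bounded supports. For each $\alpha$, the set $[F_{(t,z)}]_\alpha$ is measurable in $t$ and $L_F$-Lipschitz in $z$.
\item[(H$_2$)] $g,c_1,c_2$ are continuous and bounded, with $\|g\|\le\eta_g$. They are Lipschitz in $z$ with constants $L_g,L_{c_1},L_{c_2}$.
\item[(H$_3$)] $Q$ is $L_Q$-Lipschitz. The map $S$ is continuous, and each $S(\cdot,p)$ is strongly monotone with constant $m_S>0$.
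\item[(H$_4$)] $K$ is continuous on $P$. Its values are nonempty compact convex subsets of $\{\|u\|\le\eta_K\}$.
\end{enumerate}
These are the assumptions of \cite[Theorem 4.1]{W} without $\lambda<1$. We have merged the two parameters used there into $p$. We have also taken $\eta_K$ independent of $p$, which is always possible locally.

\begin{lemma}\label{vi}
The set $\mathrm{SOL}(K(p),Q(t,z)+S(\cdot,p))$ is a single point $U(p,t,z)$. The map $U$ is continuous, and it is $L_Q/m_S$-Lipschitz in $z$.
\end{lemma}

\noindent\textbf{Proof.} A continuous VI on a nonempty compact convex set is solvable. If $u,u'$ are solutions for $z,z'$, adding the two inequalities gives $m_S\|u-u'\|^2\le\langle Q(t,z')-Q(t,z),u-u'\rangle$. This proves uniqueness and the Lipschitz bound. Let $(p_k,t_k,z_k)\to(p,t,z)$. Every limit point of the bounded sequence $U(p_k,t_k,z_k)$ lies in $K(p)$. It solves the limiting VI, because each point of $K(p)$ is a limit of points of $K(p_k)$. Hence $U$ is continuous. \hfill$\Box$

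\medskip
Thus $u$ is a continuous function of $(p,y)$, and all topological statements about $\Sigma_\alpha$ apply equally to the pairs $(y,u)$.

\begin{lemma}\label{green}
The operator $G$ is injective on $L^\infty$, and
$$\|Gf\|_C\le\frac{T^{q-1}}{\Gamma(q)}\|f\|_1,\qquad \|Gf\|_1\le\frac{T^q}{\Gamma(q+1)}\|f\|_1.$$
\end{lemma}

\noindent\textbf{Proof.} If $f\in L^\infty$ and $Gf=0$, then $I^qf$ is a multiple of $t$ and is $O(t^q)$. So $I^qf=0$, whence $I^2f=0$ and $f=0$.

For the estimates we may scale to $T=1$. For fixed $\tau<1$, the kernel of $G$ is
$$\frac{(1-\tau)^{q-1}}{\Gamma(q)}\,(a(t)-t),\qquad a(t)=\Big(\frac{(t-\tau)_+}{1-\tau}\Big)^{q-1}\in[0,1].$$
This gives the first estimate. Since $(t-\tau)_+/(1-\tau)\le a(t)\le\mathbf 1_{\{t>\tau\}}$, we have $\int_0^1(t-a)_+dt\le\tau/2$ and $\int_0^1(a-t)_+dt\le(1-\tau)/2$. So the norm of $G$ on $L^1$ is at most $1/(2\Gamma(q))\le1/\Gamma(q+1)$. \hfill$\Box$

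\begin{theorem}\label{stab}
Let (H$_1$)--(H$_4$) hold. Then $\Sigma_\alpha$ is u.s.c.\ with nonempty compact values. If $\lambda<2$, then $\Sigma_\alpha$ is continuous and each $\Sigma_\alpha(p)$ is an absolute retract.
\end{theorem}

\noindent\textbf{Proof.} Put $\mathcal F_p(t,z)=[F_{(t,z)}]_\alpha+g(t,z)U(p,t,z)$. These sets are uniformly bounded, and they are Lipschitz in $z$ with constant $L=L_F+L_g\eta_K+\eta_gL_Q/m_S$. For $y\in L^1$, let $\mathbb S_p(y)$ be the set of measurable selections of $\mathcal F_p(\cdot,y(\cdot))$. It is convex and weakly compact in $L^2$. Let $\Pi_{p,y}f\in\mathbb S_p(y)$ be the pointwise metric projection of $f$.

The map $\Phi_p(y)=G\,\mathbb S_p(y)+By$ has nonempty compact convex values, and $\Sigma_\alpha(p)=\mathrm{Fix}\,\Phi_p$. Since $(I^qf)'=I^{q-1}f$, all these values lie in one compact convex set $\mathcal C\subset C(J,\R^n)$ of uniformly bounded, uniformly Lipschitz functions.

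\textbf{Step 1.} We treat arbitrary $\lambda$.

The map $(p,y)\mapsto G\Pi_{p,y}0+By$ is continuous from $P\times\mathcal C$ to $\mathcal C$. So $\Sigma_\alpha(p)\ne\emptyset$ by Schauder's theorem. Let $p_k\to p$ and $y_k=Gf_k+By_k\to y$, with $f_k\in\mathbb S_{p_k}(y_k)$. Then $\|f_k-\Pi_{p,y}f_k\|_\infty\to0$. A subsequence of $f_k$ therefore converges weakly to some $f\in\mathbb S_p(y)$, and $y=Gf+By$. Thus $\Sigma_\alpha$ has closed graph in $P\times\mathcal C$, which proves the first assertion.

\textbf{Step 2.} We assume $\lambda<2$.

If $f\in\mathbb S_p(y)$, then $\|f-\Pi_{p,\tilde y}f\|_1\le L\|y-\tilde y\|_1$. Moreover,
$$\|By-B\tilde y\|_1\le\tfrac T2(L_{c_1}+L_{c_2})\|y-\tilde y\|_1.$$
By Lemma \ref{green}, $\Phi_p$ is a contraction of $L^1$ with constant $\lambda/2$. On $\mathcal C$ the two norms $\|\cdot\|_1$ and $\|\cdot\|_C$ give uniformly equivalent metrics. Hence $\Sigma_\alpha(p)$ is an absolute retract by Lemma \ref{contr}(ii). By Lemma \ref{vi}, $\sup_{y\in\mathcal C}H(\Phi_{p'}(y),\Phi_p(y))\to0$ as $p'\to p$. Continuity follows from Lemma \ref{contr}(i), applied on $(\mathcal C,\|\cdot\|_1)$. \hfill$\Box$

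\begin{remark}\label{fuzzy}
Since $G$ is injective, a trajectory determines its selection $f$. The identity $[\omega]_\alpha=\bigcap_{\alpha'<\alpha}[\omega]_{\alpha'}$ for $\alpha>0$ therefore passes to the sets $\Sigma_\alpha(p)$. Consequently
$$\Sigma_\alpha(p)=\{y\in\Sigma_0(p):\mu_p(y)\ge\alpha\}$$
for a u.s.c.\ function $\mu_p:\Sigma_0(p)\to[0,1]$ that attains the value $1$. We call $\mu_p$ the fuzzy solution.
\end{remark}

\section{Universality results for PBFFDVI}

Until Theorem \ref{two}, we assume $1<q<2$ and $T=1$, and integrals without limits are taken over $J$. The object to be realized is the following.
\begin{enumerate}
\item[(U)] $P$ and $X$ are nonempty compact metric spaces, $\Lambda\subset P\times X$ is closed, and $\mu:\Lambda\to[0,1]$ is u.s.c. There is a continuous $x_*:P\to X$ with $(p,x_*(p))\in\Lambda$ and $\mu(p,x_*(p))=1$ for all $p$.
\end{enumerate}

We will build a system with two components $v,w$. The first places a copy of $\Lambda$ on an infinite-dimensional paraboloid, where it is cut out by countably many affine inequalities. The second evaluates these inequalities, each on its own short time interval. The boundary conditions then reject every trajectory that violates one of them.

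Let $\tau_0=1-q/2\in(0,1/2)$. By Fubini's theorem,
\begin{equation}\label{W}
\int Gf=\int Wf,\qquad W(\tau)=\frac{(1-\tau)^{q-1}(\tau_0-\tau)}{\Gamma(q+1)}.
\end{equation}
Let $0<\eta\le1/10$. Choose $\beta\in C^\infty(J)$ with $0<\beta\le\eta^2$ on $(0,\tau_0)$ and $\beta=0$ elsewhere. Since $\Gamma(q)\ge1/2$, Lemma \ref{green} gives
\begin{equation}\label{small}
\|G(\beta\varphi v)\|_C\le2\eta^2\|v\|_C\quad\text{whenever }\|\varphi\|_\infty\le2.
\end{equation}
Let $\mathbb H=\R\times L^2(0,\tau_0)$, with functions extended by zero to $J$. Define two subsets of $C(J,\R)$ by
$$\mathcal V=\{a+Gf:\ \|(a,f)\|_{\mathbb H}\le3\},\qquad
\mathcal M=\Big\{v\in\mathcal V:\ \int v-v(0)=\eta\int v^2\Big\}.$$

\begin{lemma}\label{runge}
Let $J'\subset(\tau_0,1)$ be a nonempty open interval, $\ell$ a bounded linear functional on $C(J,\R)$, and $\delta>0$. Then there is $\psi\in C_c^\infty(J')$ such that $|\ell(v)-\int\psi v|\le\delta$ for all $v\in\mathcal V$.
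\end{lemma}

\noindent\textbf{Proof.} It suffices to show that the functionals $(a,f)\mapsto\int\psi\,(a+Gf)$ are dense in $\mathbb H^*$. Suppose that all of them vanish at $(a,f)$. Then $a+Gf=0$ on $J'$. Differentiating twice gives
$$(q-1)(q-2)\int_0^{\tau_0}(t-\tau)^{q-3}f(\tau)d\tau=0,\quad t\in J'.$$
The factor in front is nonzero. The integral is analytic on $(\tau_0,\infty)$, so it vanishes there. Expanding in powers of $1/t$, we get $\binom{q-3}{j}\int\tau^jf(\tau)d\tau=0$ for all $j\ge0$. None of these binomial coefficients is zero. Hence $f=0$, and then $a=0$. \hfill$\Box$

\begin{lemma}\label{embed}
Let (U) hold. There are a continuous map $\gamma\mapsto v_\gamma$ from $\Lambda$ to $\mathcal M$ and functions $\varphi_\gamma\in L^\infty(0,\tau_0)$ with the following properties, where $\gamma=(p,x)$.
\begin{enumerate}[(a)]
\item $\|v_\gamma\|_C\le1/2$ and $v_\gamma=v_\gamma(0)+G(\beta\varphi_\gamma v_\gamma)$.
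\item If $x=x_*(p)$, then $v_\gamma=0$ and $\varphi_\gamma=0$. Otherwise $v_\gamma>0$ on $J$ and $\|\varphi_\gamma\|_\infty=2-\mu(\gamma)$.
\item For each $p$, the map $x\mapsto v_{(p,x)}$ is injective.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} We may assume $\diam X\le1$. Let $\{x_i\}$ be dense in $X$, and put $d_*(p,x)=d(x,x_*(p))$. Define $b:\Lambda\to[0,2]$ by $b=2-\mu$ where $d_*>0$, and $b=0$ elsewhere. This function is l.s.c., so it is the supremum of a sequence of nonnegative continuous functions.

List these functions, together with $d_*$ and all products $d_*(p,x)d(x,x_i)$, as $b_1,b_2,\dots$. The added functions do not exceed $b$, so $\sup_jb_j=b$. For fixed $p$, the numbers $b_j(p,x)$ determine $x$. Choose disjoint nondegenerate intervals $\Delta_j\subset(0,\tau_0)$ and set
$$\varphi_\gamma=\sum_jb_j(\gamma)\mathbf 1_{\Delta_j}\ge0.$$
Then $\|\varphi_\gamma\|_\infty=b(\gamma)$. By dominated convergence, $\gamma\mapsto\varphi_\gamma$ is continuous into $L^1$.

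By (\ref{small}), the equation $V=1+G(\beta\varphi_\gamma V)$ has a unique solution $V_\gamma$, and $\|V_\gamma-1\|_C\le3\eta^2$. By Lemma \ref{green}, $V_\gamma$ depends continuously on $\gamma$. Put
$$a_\gamma=\frac{\int(V_\gamma-1)}{\eta\int V_\gamma^2},\qquad v_\gamma=a_\gamma V_\gamma.$$
Then $v_\gamma(0)=a_\gamma$ and $|a_\gamma|\le4\eta$, which gives (a). The choice of $a_\gamma$ gives $v_\gamma\in\mathcal M$. By (\ref{W}), the numerator of $a_\gamma$ equals $\int W\beta\varphi_\gamma V_\gamma$, which is positive unless $\varphi_\gamma=0$. This proves (b). Finally, if $v_\gamma>0$, then (a) and the injectivity of $G$ show that $v_\gamma$ determines $\varphi_\gamma$. This proves (c). \hfill$\Box$

\begin{lemma}\label{test}
Let $P$ be compact and let $Y\subset P\times\mathcal M$ be nonempty and compact. There are an open set $\Omega\subset(1/2,1)$ and functions $A,Z_p\in C^\infty(\R)$, supported in $[1/2,3/4]$, such that $Z_p(t)$ is continuous in $(p,t)$ and the following hold.
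\begin{enumerate}[(a)]
\item $|A|,|Z_p|,|Z_p'|\le\eta/2$.
\item $I^qZ_p(1)=I^{q+1}Z_p(1)=0$.
\item For $(p,v)\in P\times\mathcal M$ and $w_{p,v}:=I^q(Av+Z_p)$, one has
$$(p,v)\in Y\iff w_{p,v}\le0\ \text{on }\Omega.$$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} If $Y=P\times\mathcal M$, take $A=Z_p=0$ and $\Omega=(1/2,1)$. Otherwise we argue in three steps.

\textbf{Step 1.} We describe $Y$ by countably many inequalities that are affine in $v$.

Give $P\times\mathcal M$ the separable metric $D=(d(p,\tilde p)^2+\|v-\tilde v\|_2^2)^{1/2}$. The set $Y$ is compact, hence closed, for $D$. Let $\{(p_k,v_k)\}_{k\ge1}$ be $D$-dense in its complement, and let $r_k>0$ be the distance from $(p_k,v_k)$ to $Y$. Put
$$\Xi_k(p,v)=2-3r_k^{-2}\left(d(p,p_k)^2+\|v-v_k\|_2^2\right).$$
A point outside $Y$ lies within $r_k/2$ of $(p_k,v_k)$ for some $k$. Therefore
\begin{equation}\label{sep}
\Xi_k\le-1\ \text{on }Y\text{ for all }k,\qquad \sup_k\Xi_k>1\ \text{outside }Y.
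\end{equation}
On $\mathcal M$ we have
$$\|v-v_k\|_2^2=\eta^{-1}\Big(\int v-v(0)\Big)-2\int v_kv+\int v_k^2.$$
Hence $\Xi_k(p,v)=\ell_k(v)+h_k(p)$, where $\ell_k$ is a bounded linear functional on $C(J,\R)$ and $h_k$ is continuous.

\textbf{Step 2.} We evaluate $\Xi_k$ near the time $t_k=\frac12+2^{-k-1}$.

Let $J_k=(t_{k+1},t_k)$. Take $\psi_k\in C_c^\infty(J_k)$ from Lemma \ref{runge} for $\ell_k$ and $\delta=1/8$. Define $A_k\in C_c^\infty(J_k)$ by $A_k(\tau)=\Gamma(q)(t_k-\tau)^{1-q}\psi_k(\tau)$.

The functions $(t_k-\tau)^{q-1}$, $(1-\tau)^{q-1}$ and $(1-\tau)^q$ are linearly independent on $J_k$. Indeed, the last two are independent, and only the first has an unbounded derivative. So there is $\zeta_k\in C_c^\infty(J_k)$ with
$$I^q\zeta_k(t_k)=1,\qquad I^q\zeta_k(1)=I^{q+1}\zeta_k(1)=0.$$
Put $w_k=I^q(A_kv+h_k(p)\zeta_k)$, so that $|w_k(t_k)-\Xi_k(p,v)|\le1/8$. As $(p,v)$ ranges over $P\times\mathcal M$, the functions $w_k$ are equicontinuous and bounded by a constant $M_k$. Thus there is an open interval $\Omega_k\subset(1/2,1)$ containing $t_k$ such that
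$$|w_k-\Xi_k(p,v)|\le1/4\quad\text{on }\Omega_k,\ \text{for all }(p,v)\in P\times\mathcal M.$$
We shrink $\Omega_k$ so that it lies to the left of the supports of $A_j$ and $\zeta_j$ for all $j<k$. Then $w_j=0$ on $\Omega_k$ for $j<k$.

\textbf{Step 3.} We superpose these functions.

Choose $\kappa_1,\kappa_2,\ldots>0$ successively so small that
$$\kappa_j\left(\|A_j\|_{C^j}+\max_P|h_j|\,\|\zeta_j\|_{C^j}\right)\le2^{-j-1}\eta,\qquad
\kappa_jM_j\le2^{-j-2}\kappa_k\quad(k<j).$$
Set $A=\sum\kappa_jA_j$, $Z_p=\sum\kappa_jh_j(p)\zeta_j$ and $\Omega=\bigcup\Omega_k$. The series converge in every $C^r$, uniformly in $p$, and (a) and (b) hold. On $\Omega_k$,
$$|w_{p,v}-\kappa_k\Xi_k(p,v)|\le\frac{\kappa_k}4+\sum_{j>k}\kappa_jM_j\le\frac{\kappa_k}2.$$
Together with (\ref{sep}), this gives (c). \hfill$\Box$

\medskip
Let $\omega$ be the trapezoidal fuzzy number with $[\omega]_\alpha=[\alpha-2,2-\alpha]$. We call a system \emph{smooth} if $F_{(t,z)}=f_0(t,z)+\omega f_1(t,z)$ and the maps $f_0,f_1,g,Q,c_1,c_2,S(\cdot,p)$ are $C^\infty$. We can now prove the main result.

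\begin{theorem}\label{main}
Let $1<q<2$, $T=1$, $n\ge2$ and $\varepsilon>0$, and let (U) hold. There is a smooth system (\ref{sys}) that satisfies (H$_1$)--(H$_4$), with
$$m=1,\qquad K(p)=[0,1],\qquad\rho<\varepsilon,\qquad\lambda<2+\varepsilon,$$
and there is a continuous map $e:\Lambda\to C(J,\R^n)$, injective in $x$ for each $p$, such that
\begin{equation}\label{real}
\Sigma_\alpha(p)=\{e(p,x):\ (p,x)\in\Lambda,\ \mu(p,x)\ge\alpha\}\quad\text{for all }p\in P,\ \alpha\in[0,1].
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} It is enough to treat $n=2$, because further components with zero data vanish identically. Write $z=(v,w)$ and $z^\perp=(-w,v)$. There are four steps.

\textbf{Step 1.} We define the system.

Fix $\theta\in C^\infty(\R)$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Fix $\sigma\in C_c^\infty(\R^2)$ with $\sigma=1$ for $\|z\|\le3$. Fix a bounded odd $\pi_0\in C^\infty(\R)$ such that $0\le\pi_0'\le1$, and $\pi_0(r)=r$ exactly when $|r|\le2$. Choose $\delta>0$ so small that
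$$\pi(z)=(\pi_0(v),\pi_0(w))-\delta\sigma(z)\theta(\|z\|^2-1)z^\perp$$
is $(1+\varepsilon/4)$-Lipschitz. Outside $[-2,2]^2$ we have $\langle z-\pi(z),z\rangle>0$. Inside this square, $z-\pi(z)=\delta\theta(\|z\|^2-1)z^\perp$. Since $\pi$ is bounded, it follows that
\begin{equation}\label{gap}
\inf_{\|z\|\ge3/2}\|z-\pi(z)\|>0.
\end{equation}

Now let $\eta$ be small. The constants in $O(\eta)$ below depend only on $q,\theta,\sigma,\pi$. Apply Lemma \ref{embed}, and then apply Lemma \ref{test} to
$$Y=\{(p,v_{(p,x)}):(p,x)\in\Lambda\}\supset P\times\{0\}.$$
Let $\chi:J\to[0,1]$ be smooth and positive exactly on $\Omega$. Define
\begin{align*}
F_{(t,z)}&=\big(0,\ \sigma(z)A(t)v-\eta t\big)+\omega\,\big(\sigma(z)\beta(t)v,\ 0\big),\qquad g=(0,\eta)^\top,\qquad Q(t,z)=-t,\\
c_1(t,z)&=\pi(z)-\sigma(z)\Big[\big(\beta(t)w^2+\eta\chi(t)\theta(w)\big)z^\perp+\Big(\eta v^2,\ \frac{(1-t)^q}{\Gamma(q+1)}A(t)v\Big)\Big],\\
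c_2(t,z)&=c_1(t,z)+\sigma(z)\Big(0,\ \frac{(1-t)^{q-1}}{\Gamma(q)}A(t)v\Big).
\end{align*}
These maps are smooth, because $A$ vanishes near $t=1$.

The function $t\mapsto t+Z_p(t)/\eta$ fixes $0$ and $1$, and its derivative lies in $[1/2,3/2]$. Let $S(\cdot,p)$ be its inverse. Then $S$ is continuous, $m_S=2/3$ is admissible, and the VI on $[0,1]$ has the solution
$$U(p,t,z)=t+Z_p(t)/\eta.$$
Hypotheses (H$_1$)--(H$_4$) hold with $L_F=O(\eta)$, $L_g=0$, $\eta_gL_Q/m_S=3\eta/2$ and $L_{c_i}\le1+\varepsilon/4+O(\eta)$. So $\rho<\varepsilon$ and $\lambda<2+\varepsilon$ when $\eta$ is small.

\textbf{Step 2.} We reduce the system to four scalar equations.

Let $y\in\Sigma_\alpha(p)$. Both the right-hand side of the inclusion and $c_2-c_1$ are $O(\eta)$, so $\|y-y(0)\|_C=O(\eta)$. Hence
$$y(0)=\int c_1(t,y(t))dt=\pi(y(0))+O(\eta).$$
By (\ref{gap}), we can fix $\eta$ so small that every trajectory satisfies $\|y\|_C\le2$.

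Let $y=(v,w)$ be any continuous function with $\|y\|_C\le2$. Along $y$ we have $\sigma=1$, and $\pi_0$ acts as the identity. The admissible selections are $f=(\beta\varphi v,\ Av+Z_p)$, where $\varphi$ is measurable and $|\varphi|\le2-\alpha$. Moreover,
$$By(t)=\int c_1(\tau,y(\tau))d\tau+\big(0,\ tI^q(Av)(1)\big).$$
Since $I^qZ_p(1)=0$, the equation $y=Gf+By$ is equivalent to $y(0)=\int c_1$ together with
\begin{equation}\label{dyn}
v=v(0)+G(\beta\varphi v),\qquad w=w(0)+w_{p,v},
\end{equation}
where $w_{p,v}=I^q(Av+Z_p)$ as before. Put
$$\Theta(t)=\delta\theta(\|y(t)\|^2-1)+\beta(t)w(t)^2+\eta\chi(t)\theta(w(t))\ge0.$$
By (\ref{dyn}) and $I^{q+1}Z_p(1)=0$, we have $\int w=w(0)+I^{q+1}(Av)(1)$. So, given (\ref{dyn}), the two components of $y(0)=\int c_1$ become
\begin{equation}\label{bc}
\int v-v(0)-\eta\int v^2=-\int\Theta w,\qquad\int\Theta v=0.
\end{equation}
Thus $\Sigma_\alpha(p)$ consists of those $y$ with $\|y\|_C\le2$ that satisfy (\ref{dyn}) and (\ref{bc}) for some $\varphi$ with $|\varphi|\le2-\alpha$.

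\textbf{Step 3.} We prove the inclusion $\supset$ in (\ref{real}).

For $\gamma=(p,x)\in\Lambda$, put $e(\gamma)=(v_\gamma,w_{p,v_\gamma})$. This map is continuous, and it is injective in $x$ by Lemma \ref{embed}(c). Since $|w_{p,v_\gamma}|\le\eta$, we have $\|e(\gamma)\|_C\le1$. The function $w_{p,v_\gamma}$ vanishes on $[0,1/2]$, and it is nonpositive on $\Omega$ by Lemma \ref{test}(c). Hence $\Theta\equiv0$ along $e(\gamma)$, and (\ref{bc}) follows from $v_\gamma\in\mathcal M$. The equations (\ref{dyn}) hold with $\varphi=\varphi_\gamma$, and $\|\varphi_\gamma\|_\infty\le2-\alpha$ when $\mu(\gamma)\ge\alpha$.

\textbf{Step 4.} We show that there are no other trajectories.

Let $y=(v,w)\in\Sigma_\alpha(p)$. We claim that $\Theta\equiv0$. By (\ref{small}) and (\ref{dyn}), $\|v-v(0)\|_C\le2\eta^2\|v\|_C$. So either $v$ has no zeros or $v\equiv0$. In the first case the claim follows from $\int\Theta v=0$.

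Suppose that $v\equiv0$. Then (\ref{bc}) gives $\int\Theta w=0$. Here $w=w(0)+w_{p,0}$ and $|w_{p,0}|<1$. Also $w_{p,0}=0$ on $[0,1/2]$, and $w_{p,0}\le0$ on $\Omega$ because $(p,0)\in Y$. Consider the three terms of $\Theta(t)$.
\begin{itemize}
\item If the first is positive, then $|w(t)|>1>|w(t)-w(0)|$.
\item If the second is positive, then $w(t)=w(0)\ne0$.
\item If the third is positive, then $0<w(t)\le w(0)$.
\end{itemize}
So $w(0)w(t)>0$ wherever $\Theta(t)>0$. Since $\int\Theta\,w(0)w=0$, the claim follows in this case too.

From $\Theta\equiv0$ we obtain $w=0$ on $(0,\tau_0)$, so $w(0)=0$ and $w=w_{p,v}$. We also obtain $w\le0$ on $\Omega$. By (\ref{dyn}) we have $v\in\mathcal V$, and then $v\in\mathcal M$ by (\ref{bc}). Lemma \ref{test}(c) now gives $(p,v)\in Y$. That is, $y=e(\gamma)$ for some $\gamma=(p,x)\in\Lambda$.

If $x=x_*(p)$, then $\mu(\gamma)=1\ge\alpha$. Otherwise $v>0$, and the injectivity of $G$ gives $\varphi=\varphi_\gamma$ a.e.\ on $(0,\tau_0)$. Then $2-\mu(\gamma)=\|\varphi_\gamma\|_\infty\le2-\alpha$. This proves (\ref{real}). \hfill$\Box$

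\medskip
Taking $P$ to be a point and recalling Remark \ref{fuzzy}, we obtain a complete description of the fuzzy solutions.

\begin{corollary}\label{cor}
Let $1<q<2$, $T=1$, $n\ge2$ and $\varepsilon>0$. Consider either all systems satisfying (H$_1$)--(H$_4$), or only the smooth ones among them with $\rho<\varepsilon$ and $\lambda<2+\varepsilon$. Up to homeomorphism, their solution sets are exactly the nonempty compact metric spaces. Their fuzzy solutions are exactly the u.s.c.\ functions from such spaces to $[0,1]$ that attain the value $1$.
\end{corollary}

\begin{remark}
The selection required in (U) can always be supplied by adding one isolated point to $X$. Some condition of this kind is needed. Indeed, let $P=[0,1]$ and apply the Leray--Schauder continuation theorem to the map in Step 1 of Theorem \ref{stab}. It shows that the graph of $\Sigma_\alpha$ contains a continuum that projects onto $P$.
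\end{remark}

We turn to $q=2$. Here Lemma \ref{runge} fails, because the functions in $\mathcal V$ become affine once the forcing stops. The next theorem shows that no other construction can replace it.

\begin{theorem}\label{two}
Let $q=2$ and $T>0$, and let (H$_1$)--(H$_4$) hold. If $\Sigma=\Sigma_\alpha(p)$ contains no homeomorphic copy of a product of two nondegenerate continua, then $\dim\Sigma\le12n+1$.
\end{theorem}

\noindent\textbf{Proof.} The argument has three steps.

\textbf{Step 1.} We show that trajectories can be spliced.

The set $\Sigma$ consists of the $y\in W^{2,\infty}(J,\R^n)$ that satisfy the boundary conditions and $y''\in\mathcal F_p(t,y)$ a.e. Their second derivatives are uniformly bounded, so convergence in $\Sigma$ implies convergence in $C^1$. Hence the maps
$$\Upsilon_t(y)=\Big(y(t),\ y'(t),\ y(0)-\int_0^tc_1(\tau,y(\tau))d\tau,\ \int_0^tc_2(\tau,y(\tau))d\tau\Big)\in\R^{4n}$$
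are continuous on $\Sigma$. The boundary conditions depend only on $\Upsilon_T(y)$.

Suppose that $y,\tilde y\in\Sigma$ and $\Upsilon_t(y)=\Upsilon_t(\tilde y)$. Let $y*_t\tilde y$ equal $y$ on $[0,t]$ and $\tilde y$ on $[t,T]$. Then $\Upsilon_s(y*_t\tilde y)$ equals $\Upsilon_s(y)$ for $s\le t$ and $\Upsilon_s(\tilde y)$ for $s\ge t$. In particular $y*_t\tilde y\in\Sigma$.

Let $C_t^-(y)$ be the component of $y$ in $\{\tilde y\in\Sigma:\Upsilon_s(\tilde y)=\Upsilon_s(y)\ \forall s\ge t\}$. Define $C_t^+(y)$ in the same way with $s\le t$. The first continuum increases with $t$, the second decreases, and $C_0^-(y)=C_T^+(y)=\{y\}$. The operation $*_t$ embeds $C_t^-(y)\times C_t^+(y)$ in $\Sigma$. By hypothesis, one of the two factors is therefore a point.

\textbf{Step 2.} We construct an open cover of $\Sigma$.

Fix $\varepsilon>0$. Choose $0=t_0<\dots<t_N=T$ so that each $y\in\Sigma$ oscillates by less than $\varepsilon$ on each $[t_j,t_{j+1}]$. For $0\le j<N$, put
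$$\mathcal O_j=\{y\in\Sigma:\ \diam C_{t_j}^-(y)<\varepsilon,\ \diam C_{t_{j+1}}^+(y)<\varepsilon\}.$$
If $y_k\to y$, then any Hausdorff limit of a subsequence of $C_t^\pm(y_k)$ is a subcontinuum of $C_t^\pm(y)$. So the diameters are u.s.c.\ in $y$, and $\mathcal O_j$ is open.

Given $y$, take the largest $j<N$ such that $C_{t_j}^-(y)$ is a point. By Step 1, $C_{t_{j+1}}^+(y)$ is also a point, so $y\in\mathcal O_j$. By monotonicity, $\{j:y\in\mathcal O_j\}$ is an interval of integers. Let $\{\phi_j\}$ be a partition of unity subordinate to this cover, and put $\nu=\sum_jj\phi_j$. It follows that
\begin{equation}\label{nu}
y\in\mathcal O_j\quad\text{whenever $j$ is an integer and }|\nu(y)-j|\le1/2.
\end{equation}

\textbf{Step 3.} We apply Lemma \ref{dim}.

Let $\vartheta$ be continuous, equal to $1$ on $[-3/2,1/2]$ and zero outside $(-2,1)$. Define $\Psi=(\nu,\Psi_0,\Psi_1,\Psi_2):\Sigma\to\R^{12n+1}$ by
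$$\Psi_r(y)=\sum_{0\le i\le N,\ i\equiv r\ (\mathrm{mod}\ 3)}\vartheta(\nu(y)-i)\,\Upsilon_{t_i}(y).$$
Let $\mathcal K$ be a component of a fibre of $\Psi$, and choose an integer $j$ with $|\nu-j|\le1/2$ on $\mathcal K$. On $\mathcal K$, two of the maps $\Psi_r$ equal $\Upsilon_{t_j}$ and $\Upsilon_{t_{j+1}}$. So both of these are constant on $\mathcal K$.

Fix $y\in\mathcal K$. The set $\{\tilde y*_{t_j}y:\tilde y\in\mathcal K\}$ is connected and contains $y$, so it lies in $C_{t_j}^-(y)$. By (\ref{nu}), every $\tilde y\in\mathcal K$ is within $\varepsilon$ of $y$ on $[0,t_j]$. The same argument with $y*_{t_{j+1}}\tilde y$ applies on $[t_{j+1},T]$. On $[t_j,t_{j+1}]$ the distance is less than $2\varepsilon$, since $\tilde y(t_j)=y(t_j)$. Hence $\diam\mathcal K\le2\varepsilon$, and Lemma \ref{dim} completes the proof. \hfill$\Box$

\section{Examples}

\begin{example}
The constant $2$ in Theorem \ref{stab} is optimal for every $q\in(1,2]$, even for scalar systems. Take $T=n=m=1$, $P=K(p)=[-1,1]$, and
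$$F=0,\quad g=1,\quad Q=0,\quad S(u,p)=u-p,\quad c_1(t,z)=c_2(t,z)=\max\{-1,\min\{1,z\}\}.$$
Then $\lambda=2$. The trajectories are the functions $y=a+p(t^q-t)/\Gamma(q+1)$ with $a=\int_0^1c_1(t,y(t))dt$. So $0\in\Sigma_\alpha(0)$. If $\|y\|_C\le1$, the condition on $a$ reads $p\int_0^1(t^q-t)dt=0$, which forces $p=0$. Hence $\Sigma_\alpha$ is not l.s.c.\ at $0$.
\end{example}

\begin{example}
Let $1<q<2$, $T=1$, $n\ge2$, and let $P$ be compact. We show that the sets on which lower semicontinuity can fail are exactly the meagre $F_\sigma$ subsets of $P$. Such a failure set is meagre by Theorem \ref{stab} and Lemma \ref{fort}. It is $F_\sigma$ because it is the discontinuity set of $\Sigma_\alpha$ for the metric $H$.

Conversely, let $D=\bigcup_{k\ge1}D_k$ with each $D_k$ closed and nowhere dense. Apply Theorem \ref{main} to
$$X=\{0\}\cup\{1/k:k\ge1\},\qquad\Lambda=(P\times\{0\})\cup\bigcup_k\big(D_k\times\{1/k\}\big),\qquad\mu\equiv1,\qquad x_*\equiv0.$$
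Off $D$ we have $\Sigma_\alpha(p)=\{e(p,0)\}$. Since $e(\cdot,0)$ is a continuous selection, $\Sigma_\alpha$ is l.s.c.\ there. A point of $D$ has at least two trajectories, and by Baire's theorem it is a limit of points outside $D$. So lower semicontinuity fails exactly on $D$. In particular, for $P=[0,1]$ it can fail at Lebesgue almost every parameter while $\lambda<2+\varepsilon$.
\end{example}

\begin{example}
Let $X$ be the infinite-dimensional continuum of Lemma \ref{bing}. It contains no product $X_1\times X_2$ of nondegenerate continua. To see this, cover $X_1$ by two proper closed subsets $N_1,N_2$ and fix $x_2\in X_2$. The product is then the union of the two proper subcontinua $(N_i\times X_2)\cup(X_1\times\{x_2\})$.

By Theorem \ref{two}, $X$ is not homeomorphic to a solution set of any system of order $2$ satisfying (H$_1$)--(H$_4$). By Corollary \ref{cor}, it is homeomorphic to the solution set of a smooth planar system of each order $q\in(1,2)$.

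The linear growth in $n$ in Theorem \ref{two} is necessary. Let $X'\subset\R^n$ be the $(n-1)$-dimensional continuum of Lemma \ref{bing}, translated so that $0\in X'$. Let $\Pi$ be the projection onto a closed ball centred at $0$ that contains $X'$. In the spirit of \cite{Ro}, take $T=1$, $F=0$, $g=0$ and $c_1=c_2=\Pi z/(1+\operatorname{dist}(z,X'))$. The trajectories are exactly the constants in $X'$.
\end{example}

\section{Conclusions}

We have located the limit of the stability theory for the PBFFDVI (\ref{sys}) under (H$_1$)--(H$_4$). The findings are as follows: (i) existence and upper semicontinuity need no smallness condition; (ii) lower semicontinuity holds for $\lambda<2$ and can fail for $\lambda=2$; (iii) for $1<q<2$ and $n\ge2$, every nonempty compactum occurs as a solution set with $\lambda<2+\varepsilon$, and every map satisfying (U) occurs as a solution map; (iv) for $q=2$ this universality fails in every dimension. Our construction needs a second component to evaluate the inequalities of Lemma \ref{test}. Whether scalar systems of order $1<q<2$ are universal remains open.

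\end{document}
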